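# What Does Denoising Energy Matching Sample? A Harmonic Trap of Stiffness $K^{-2/d}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated denoising energy matching (iDEM) trains a diffusion sampler by regression on a $K$-sample Monte Carlo estimate of the score. The estimate is biased, so even perfect training produces the wrong distribution. We identify that distribution for long noise horizons, dimensions $d\ge3$, and a class of energies containing all Gaussian mixtures and the DW-4 system. Up to $o(K^{-2/d})$ in total variation, it is the Boltzmann density of $\mathcal E(x)+aK^{-2/d}|x-x_\star|^2$, where $a>0$ depends only on the density of states. The sampling error therefore has exact order $K^{-2/d}$, although the pointwise bias of the score is $O(1/K)$. We also analyze small budgets. On high-dimensional Gaussians the sampler runs at half the target temperature. On a widely separated Gaussian pair it collapses onto the wider mode, whatever the weights.

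## 1 Introduction

Neural samplers aim to draw from $p\propto e^{-\mathcal E}$ without training data. iDEM (Akhound-Sadegh et al., 2024) evaluates the energy at $K$ Gaussian perturbations of a point, forms a self-normalized estimate of the noised score, and fits a network to it. Regression averages out the variance of the estimate, but the network learns its bias.

Existing analyses of this bias fix a point and a noise level and let $K\to\infty$. A sampler, however, starts at noise levels where few of the $K$ perturbations land near a mode. Akhound-Sadegh et al. (2024, §G.3) observe that the mean estimate at high noise has nearly the right direction and too large a norm. They suggest that accurate scores at lower noise repair the damage. This leads to our question:

> *Which distribution does a perfectly trained iDEM sampler produce?*

**Present work.** We prove that the bias at high noise acts as a spring (§3.1). The later dynamics do not undo its effect, and the output is the target placed in a harmonic trap of stiffness $K^{-2/d}$ (§3.2). At long horizons, $K\asymp\varepsilon^{-d/2}$ is thus necessary and sufficient for accuracy $\varepsilon$. No convexity is assumed. For small budgets we prove cooling and mode collapse (§4).

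*Table 1. Guarantees for self-normalized score estimates. See §5 for the differences in setting.*

| Work | Quantity | Guarantee |
|---|---|---|
| Akhound-Sadegh et al. (2024) | score error at one point | $O(K^{-1/2})$ |
| OuYang et al. (2026) | energy bias at one point | leading $1/K$ term |
| Vacher et al. (2025) | output of a related sampler | $\tilde O(\varepsilon^{-(d+2)})$ queries suffice |
| **Theorem 3** | output of iDEM | leading $K^{-2/d}$ term |

## 2 Background and preliminaries

Normalize the energy so that $p=e^{-\mathcal E}$ is a probability density on $\mathbb R^d$. The estimator does not depend on this normalization. We assume that $\mathcal E$ is locally Lipschitz and that, for some $k\ge2$ and $\alpha,\beta>0$,

$$\langle\nabla\mathcal E(y),y\rangle\ge\alpha|y|^k-\beta,\qquad|\nabla\mathcal E(y)|\le\beta(1+|y|)^{k-1}\quad\text{a.e.}\tag{A}$$

Finite Gaussian mixtures satisfy (A) with $k=2$. DW-4 satisfies it with $k=4$ on its six-dimensional space of centered configurations.

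### 2.1 Denoising energy matching

We index time by the noise variance $t$. Let $\phi_t$ be the density of $\mathcal N(0,tI)$ and $p_t=p*\phi_t$. For independent standard Gaussians $\xi_i$, the iDEM estimator is

$$\mathcal S_K(x,t)=-\sum_{i=1}^Kw_i\nabla\mathcal E(Y_i),\qquad Y_i=x+\sqrt t\,\xi_i,\qquad w_i=\frac{p(Y_i)}{\sum_jp(Y_j)}.$$

Noised buffer points have full support. Whatever the buffer contains, the minimizer of the regression loss is therefore

$$b=\mathbb E\,\mathcal S_K=\nabla F,\qquad F(x,t)=\mathbb E\log\sum_ip(Y_i).$$

### 2.2 The perfectly trained sampler

Given a horizon $T$, draw $X_T\sim\mathcal N(0,TI)$ and solve

$$dX_t=-b(X_t,t)\,dt+d\overline W_t$$

backward from $t=T$ to $t=0$. We write $q_{K,T}$ for the law of $X_0$.

## 3 The law of the sampler

There are two obstacles to computing $q_{K,T}$. **(C1)** The bias is not small at high noise, so it cannot be expanded in $1/K$. **(C2)** Its effect must be followed through a nonlinear, possibly multimodal diffusion.

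Throughout this section $d\ge3$, and

$$\ell=K^{1/d},\qquad s=\frac t{\ell^2},\qquad z=\frac x{\sqrt t},\qquad\lambda=K\phi_t(x)=(2\pi s)^{-d/2}e^{-|z|^2/2}.$$

Here $\lambda$ is the expected number of points $Y_i$ per unit volume near the origin. All proofs are in Appendix A.

### 3.1 The bias is a spring (C1)

The true score is $(m-x)/t$, where $m=m(x,t)$ is the posterior mean of the clean sample. The learned field has the same form, with a gain that always exceeds one.

**Proposition 1.** *For $K\ge2$, put $\omega_i=-\log(1-w_i)$, $\gamma=\mathbb E\sum_i\omega_i$ and $\hat m=\gamma^{-1}\mathbb E\sum_i\omega_iY_i$. Then*

$$b=\gamma\,\frac{\hat m-x}t,\qquad\gamma\ge1+\tfrac12\mathbb E\sum_iw_i^2.$$

At high noise, the points $Y_i$ near the modes resemble a Poisson process of intensity $\lambda$. The corresponding gain is

$$h(\lambda)=\int_0^\infty\lambda\Psi(u)e^{-\lambda\Psi(u)}\frac{du}u,\qquad\Psi(u)=\int\big(1-e^{-up(y)}\big)dy.$$

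We abbreviate $h=h(\lambda)$ and set

$$\rho=1+|z|,\qquad r=1+\lambda^{-1/d},\qquad t_1=\ell^{1/20},\qquad t_2=\ell^2\log^2K,$$

$$\mathcal G=\{(x,t):t_1\le t\le t_2,\ r\le t^{0.45}\}.$$

**Proposition 2.** *We have $h-1\asymp\lambda^{-1}$ for $\lambda\ge1$ and $h-1\asymp\lambda^{-k/d}$ for $\lambda\le1$. For large $K$ and $(x,t)\in\mathcal G$,*

$$b=\nabla\log p_t-(h-1)\frac{x+\eta}t,\qquad|\eta|\le C\rho^2r.\tag{1}$$

*For fixed $(z,s)$, the offset $\eta$ converges as $K\to\infty$.*

Since $\nabla\log p_t\approx-x/t$ at high noise, (1) accounts for the observed error in norm and agreement in direction. For typical $z$, the spring becomes comparable to the score at $t\asymp K^{2/d}$.

### 3.2 The spring leaves a trap (C2)

In the increasing time $\tau=-\log s$, define the *reference process*

$$d\bar Z=-\big(h-\tfrac12\big)\bar Z\,d\tau+dB_\tau.\tag{2}$$

It does not involve $K$. Let $\bar Z_s$ be its state at level $s$ when started from $s=\infty$, as constructed in §A.3.

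**Theorem 3.** *Let $d\ge3$ and assume (A). The constant*

$$a=\frac1d\int_0^\infty\mathbb E\big[(h-1)|\bar Z_s|^2\big]\frac{ds}{s^2}\tag{3}$$

*is positive and finite. There is a point $x_\star$, depending only on $\mathcal E$, such that the densities*

$$p^{(K)}(x)\propto\exp\big(-\mathcal E(x)-aK^{-2/d}|x-x_\star|^2\big)$$

*satisfy*

$$\sup_{T\ge K^{2/d}\log^2K}\mathrm{TV}\big(q_{K,T},p^{(K)}\big)=o(K^{-2/d}).$$

*In particular, uniformly over these horizons,*

$$K^{2/d}\,\mathrm{TV}(q_{K,T},p)\to\frac a2\,\mathbb E_p\Big||Y-x_\star|^2-\mathbb E_p|Y-x_\star|^2\Big|>0.$$

However many modes the target has, the leading error is described by $d+1$ numbers. It moves mass from outlying modes to central ones. The estimate also holds for arbitrarily large $T$, even though the relative error of the score grows without bound with the noise.

### 3.3 Symmetries of the trap

The function $h$ depends only on the volumes of the sublevel sets of $\mathcal E$. Hence $a$ is unchanged by any volume-preserving deformation of the energy that respects (A). By rescaling, the target $\mathcal N(\mu,\Sigma)$ has $a=a_d(\det\Sigma)^{-1/d}$, with $a_d$ depending only on $d$.

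If $\mathcal E$ is even, then so is $q_{K,T}$, which forces $x_\star=0$. On DW-4, the sampler therefore adds the potential $aK^{-1/3}\sum_i|x_i-x_{\rm COM}|^2$ to leading order.

## 4 Results for small budgets

Theorem 3 lets $K$ grow with the target fixed. We now ask what happens when the target is large relative to $K$.

**Q1: High dimension.** When $\log K\ll d$, the extra samples change little.

**Proposition 4.** *Suppose $0\prec\alpha_0I\preceq\nabla^2\mathcal E\preceq\alpha_1I$. For all $d$, $K$ and $T$,*

$$\mathcal W_\infty(q_{K,T},q_{1,T})\le\alpha_1\alpha_0^{-3/2}\sqrt{\tfrac\pi2\log K}.$$

*For $p=\mathcal N(\mu,\Sigma)$, the law $q_{1,T}$ tends to $\mathcal N(\mu,\Sigma/2)\propto p^2$ in $\mathcal W_2$ as $T\to\infty$.*

For a standard Gaussian target and $T\to\infty$, the output variance per coordinate is thus at most $\frac12(1+\sqrt{\pi\log K/d})^2$. With $d=10^4$ and $K=10^3$, this is below $0.55$.

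**Q2: Separated modes.** An arbitrarily small difference in width overrides any difference in weight.

**Theorem 5.** *Fix $K,d\ge1$ and $\theta,\varsigma\in(0,1)$. Let $n$ be the first coordinate vector and*

$$p=\theta\,\mathcal N(Rn,I)+(1-\theta)\,\mathcal N(-Rn,\varsigma^2I).$$

*There is $S<\infty$ such that*

$$\lim_{R\to\infty}\ \sup_{T\ge2SR^2}q_{K,T}\{x_1\le0\}=0.$$

For example, a mode carrying 99% of the mass is lost in this limit if it is 1% narrower than the other.

## 5 Related work

**Energy matching.** The estimator and the observation about its direction are due to Akhound-Sadegh et al. (2024). OuYang et al. (2026) expand the pointwise bias of the associated energy estimate. They also note that their noised energy matching has the same optimal score as iDEM, so our results cover that method without bootstrapping. We know of no earlier description of the output law.

**Monte Carlo reverse diffusion.** Huang et al. (2024) and He et al. (2024) estimate scores by inner Langevin or rejection samplers. The closest guarantee is that of Vacher et al. (2025), for a gradient-free self-normalized estimator. Their bound counts all queries of a discretized algorithm, whereas our $K$ is the cost of one regression target. These analyses give upper bounds through the squared score error. We follow the signed error, which yields a matching lower bound and the limiting density.

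**Mode weights.** Grenioux et al. (2025) study the recovery of mode weights empirically. Cheng et al. (2024) show that a wide component can hide others from exact-score Langevin dynamics in high dimension. The collapse in Theorem 5 comes from estimator bias and occurs already for $d=1$.

**Techniques.** The function $F$ is an importance-weighted bound (Burda et al., 2016), up to a constant. Proposition 1 uses a leave-one-out baseline as in Mnih and Rezende (2016). The integral representation of the logarithm is familiar from the random energy model (Derrida, 1981). The low-noise bias bound is a standard importance sampling calculation (see Agapiou et al., 2017). Errors are propagated through a backward equation, in the manner of Talay and Tubaro (1990).

## 6 Conclusion

To leading order, perfectly trained iDEM samples its target in a harmonic trap whose stiffness decays as $K^{-2/d}$. Our results assume exact regression, exact SDE integration and no clipping. Theorem 3 does not cover $d\le2$, singular energies such as Lennard-Jones, or short horizons that trade estimator bias against prior mismatch. Since the leading error has only $d+1$ parameters, estimating and cancelling it is a natural next step.

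## A Proofs

In §A.2 and §A.3, $K$ is large. Constants $c,C>0$ depend only on $\mathcal E$, $d$, and the parameters $N,S$ where these appear. The notation $\tilde O$ hides powers of $\log K$. Lyapunov inequalities are applied by localization and Fatou's lemma, and they exclude explosion.

We use three consequences of (A).

1. We have $c|y|^k-C\le\mathcal E(y)\le C(1+|y|^k)$. In particular, $p$ and $\nabla p$ are bounded.
2. The field $b$ is smooth for $t>0$ and locally bounded up to $t=0$. Writing $x=Y_i-\sqrt t\xi_i$ and using Young's inequality gives $\langle x,b\rangle\le C(K,T)$. The sampler is therefore well defined.
3. Let $\pi_{v,\theta}\propto p(y)e^{\langle v,y\rangle-\theta|y|^2/2}$ with $\theta\in[0,1]$. Its normalizer is at least $ce^{-|v|}$, so its density is at most $Ce^{-c|y|^2}$ for $|y|\ge C(1+|v|)$. Hence

$$\int|y|^j\,d\pi_{v,\theta}\le C_j(1+|v|)^j.\tag{4}$$

The posterior at $(x,t)$ is $\pi_{x/t,1/t}$. Thus $|m|\le C(1+|x|/t)$ for $t\ge1$.

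### A.1 Proof of Proposition 1

Differentiate the Gaussian densities in $F$ with respect to $x$ and $t$. In the term that comes from $Y_i$, we may subtract $\log\sum_{j\ne i}p(Y_j)$, which is independent of $\xi_i$. This gives

$$t\,b=\mathbb E\sum_i\omega_i(Y_i-x),\qquad2t\,\partial_tF=\mathbb E\sum_i\omega_i(|\xi_i|^2-d).\tag{5}$$

The bound on $\gamma$ follows from $-\log(1-w)\ge w+w^2/2$. ∎

### A.2 Proof of Proposition 2

**Integral formulas.** Put $g_u=1-e^{-up}$ and $\chi_u=g_u-u\partial_ug_u$. Define

$$A_u=\mathbb Eg_u(Y_1),\quad D_u=\mathbb E\chi_u(Y_1),\quad M_u=\mathbb E[(Y_1-m)g_u(Y_1)],\quad\Phi(u)=\int\chi_u\,dy.$$

Frullani's formula gives $\omega_1=\int_0^\infty g_u(Y_1)e^{-u\sum_{j\ge2}p(Y_j)}\,du/u$. Both $K(1-A_u)^{K-1}\partial_uA_u$ and $\lambda\Psi'e^{-\lambda\Psi}$ integrate to one in $u$. Therefore

$$\gamma-1=\int_0^\infty KD_u(1-A_u)^{K-1}\frac{du}u,\qquad h-1=\int_0^\infty\lambda\Phi e^{-\lambda\Psi}\frac{du}u,$$

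$$M:=t(b-\gamma\nabla\log p_t)=\int_0^\infty KM_u(1-A_u)^{K-1}\frac{du}u.$$

**Size of $h$.** Let $\bar u=\min(u,1)$ and $L_u=\log^{1/k}(e+u)$. We have $g_u\asymp\min(1,up)$ and $\chi_u\asymp g_u^2$. The growth of $\mathcal E$ gives

$$c\bar u\,\mathbf 1\{|y|\le cL_u\}\le g_u(y)\le C\bar u\,e^{-c|y|^2/L_u^2}.\tag{6}$$

So $\Psi\asymp\bar uL_u^d$ and $\Phi\asymp\bar u^2L_u^d$. For $j=0,1$ and any fixed $c>0$,

$$I_j:=\int_0^\infty\lambda\bar u^2L_u^{d+j}e^{-c\lambda\bar uL_u^d}\frac{du}u\asymp\begin{cases}\lambda^{-1},&\lambda\ge1,\\ \lambda^{-(k+j)/d},&\lambda\le1.\end{cases}$$

To see this, split at $u=1$ and use $du/u\asymp L^{k-1}dL$ for $u\geq1$. Thus $h-1\asymp I_0$, $h\asymp r^k$ and $I_1\asymp(h-1)r$.

**Small $u$.** On $\mathcal G$ we have $\lambda\ge t^{-0.45d}$, which implies $\rho\le C\sqrt{\log K}$ and $|m|\le C$. Put $\epsilon=\rho/\sqrt t$, so that $1/K\le\epsilon=o(1)$. Define $u_*$ by $L_{u_*}=1/\epsilon$. The ratio

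$$J(y)=\phi_t(x-y)/\phi_t(x)=e^{\langle z,y\rangle/\sqrt t-|y|^2/2t}$$

satisfies $|J-1|\le(\epsilon|y|+\epsilon^2|y|^2)e^{\epsilon|y|}$, and $J\ge c$ for $|y|\le1/\epsilon$. For $u\le u_*$, (6) now yields

$$KA_u=\lambda\Psi\,(1+O(\epsilon L_u)),\qquad KA_u\ge c\lambda\Psi,$$

$$KD_u=\lambda\Phi\,(1+O(\epsilon L_u)),\qquad K|M_u|\le C\lambda\bar u^2L_u^{d+1}.$$

For the last bound when $u\le1$, use $\mathbb E[(Y_1-m)p(Y_1)]=0$ and $|g_u-up|\le u^2p^2/2$.

Also $|(1-A)^{K-1}-e^{-KA}|\le CK^{-1}e^{-KA/2}$ for $A\in[0,1]$. Hence

$$(1-A_u)^{K-1}=e^{-\lambda\Psi}+O(\epsilon L_ue^{-c\lambda\Psi}).$$

The range $u\le u_*$ thus contributes $O(\epsilon I_1)$ to $\gamma-h$ and $O(I_1)$ to $M$.

**Large $u$.** For $u>u_*$ we have $KA_u\ge KA_{u_*}\ge c\lambda\epsilon^{-d}\ge K^c$. Moreover $D_u\le1$, $|M_u|\le K$, and

$$\int_1^\infty(1-A_u)\frac{du}u\le1+\mathbb E\,\mathcal E(Y_1)_+\le K^C.$$

The tails of the integrals for $\gamma-1$ and $M$ are therefore $O(e^{-K^c})$. This is negligible, since $\epsilon I_1\ge cK^{-2}$. The tail for $h-1$ is at most $C\epsilon$ times the tail of $I_1$, because $\epsilon L_u\ge1$ there.

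**Conclusion.** We have shown that $|\gamma-h|\le C\epsilon(h-1)r$ and $|M|\le C(h-1)r$. The offset in (1) is given by

$$(h-1)\eta=(\gamma-h)x-(\gamma-1)m-M.$$

Since $\epsilon|x|\le\rho^2$, the bound on $\eta$ follows.

For fixed $(z,s)$, we have $\sqrt t(J-1)\to\langle z,y\rangle$, $\sqrt t/K\to0$ and $m\to\mathbb E_pY$. The estimates above dominate the integrands of $\sqrt t(\gamma-h)$ and $M$ on $u\le u_*$ by a multiple of the integrand of $I_1$, and the tails vanish. Both quantities converge, and so does $\eta$. ∎

### A.3 Proof of Theorem 3

Fix any sequence of horizons $T_K\ge t_2$. The limits below do not depend on this sequence, which gives the stated uniformity.

Write $Z_s=X_t/\sqrt t$. In the time $\tau$, this process has unit noise and drift $\sqrt t\,b+z/2$. Put $s_1=t_1/\ell^2$, $s_2=\log^2K$ and $s_3=s_2/e$.

#### Step 1: Confinement above $t_2$

We show that for some constant $D$ and all $t\ge t_2$,

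$$\langle z,\text{drift}\rangle\le-0.49|z|^2\qquad\text{for }|z|\ge D.\tag{7}$$

Differentiating $F$ under the expectation gives

$$\langle x,b\rangle+2t\partial_tF=-\mathbb E\sum_iw_i\langle\nabla\mathcal E(Y_i),Y_i\rangle.$$

By (A), (5) and $\omega_i\ge w_i$,

$$\langle x,b\rangle\le\beta+d-\mathbb E\sum_iw_i\big(\alpha|Y_i|^k+|\xi_i|^2\big)+dK\,\mathbb E\big[(\omega_1-w_1)\mathbf 1\{|\xi_1|^2\le d\}\big].\tag{8}$$

Let $x'=x-\frac D2\sqrt t\,x/|x|$. For large $D$, (A) gives $\mathcal E(x)-\mathcal E(x')\ge cD\sqrt t|x|^{k-1}$. On each ball of radius $\sqrt{dt}$ about $x$ or $x'$, the oscillation of $\mathcal E$ is at most $C\sqrt t|x|^{k-1}$. These constants do not depend on $D$. Fix $D$ so large that $p$ is everywhere larger on the ball about $x'$ than on the ball about $x$.

Except with probability $e^{-cK}$, one of $Y_2,\dots,Y_K$ lies in the ball about $x'$. In that case $|\xi_1|^2\le d$ implies $w_1\le\frac12$, and so $\omega_1-w_1\le w_1$. In all cases $\omega_1\le\log2+|\mathcal E(Y_1)-\mathcal E(Y_2)|$, whose $L^2$ norm is at most $C|x|^k$. The last term of (8) is thus at most $d+CKe^{-cK}|x|^k$.

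The density of $Y_i$ is at most $C|x|^{-d}$ on $\{|y|\le|x|/2\}$. A union bound gives $\mathbb E\min_i|Y_i|^k\ge cK^{-k/d}|x|^k$. Half of the $\alpha$ term in (8) therefore absorbs $CKe^{-cK}|x|^k$. For the other half, use $|y|^k\ge|y|^2-1$ and

$$\frac\alpha2|y|^2+\frac{|y-x|^2}t\ge\frac{|x|^2}{t+2/\alpha}.$$

We obtain $\langle x,b\rangle\le\beta+2d+\alpha/2-|x|^2/(t+2/\alpha)$. This gives (7) after enlarging $D$.

Choose a smooth, radially nondecreasing $\vartheta$ that is constant for $|z|\le D$ and equals $|z|^2/2$ for $|z|\ge2D$. Let $\mathcal A$ denote the space-time generator in $\tau$. For any drift satisfying (7),

$$V=e^{0.9\vartheta}\quad\text{satisfies}\quad\mathcal AV\le C-V.\tag{9}$$

The initial value of $Z$ is standard Gaussian, so $\mathbb Ee^{0.45|Z_{s_2}|^2}\le C$.

#### Step 2: A modified process and its moments

On $[t_1,t_2]$, replace $b$ by the right side of (1), with $\eta=0$ outside $\mathcal G$. The drift of $Z$ becomes

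$$-(h-\tfrac12)z-\frac{h\tilde\eta}{\ell\sqrt s},\qquad h\tilde\eta=(h-1)\eta-m.\tag{10}$$

It is measurable and locally bounded, so the process is well defined in law. We have $|\tilde\eta|\le C\rho^2r$. The definition of $\mathcal G$ also gives $|\tilde\eta|/\sqrt t=o(1)\rho$ uniformly. Since $h\ge1$, both (10) and (2) satisfy (7), and hence (9).

For $N\ge1$, let $W=(\sqrt s\,e^{\vartheta/d})^N\asymp\lambda^{-N/d}$. For $|z|\ge2D$, we have $\mathcal AW\le(C-ch)|z|^2W$ and $h\ge cW^{k/N}$. For $|z|\le2D$, we have $\mathcal AW\le CW$ and $W\asymp s^{N/2}$. So, for both processes,

$$\mathcal AW\le\Lambda-cW^{1+k/N},\qquad\Lambda=C(1+s)^C+C|z|^2.\tag{11}$$

Start either process from $z$ at level $\sigma$. For $s\le\sigma$,

$$\mathbb Ee^{0.45|Z_s|^2}\le Ce^{0.45|z|^2},\qquad\mathbb E\,r(Z_s,s)^N\le C\big(\rho\,r(z,\sigma)\big)^C,\tag{12}$$

$$\mathbb E\,r(Z_{\sigma/e},\sigma/e)^N\le C(1+\sigma)^C+C|z|^2.\tag{13}$$

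The first bound follows from (9), and by Jensen's inequality it gives $\mathbb E|Z_s|^2\le C+|z|^2$. The second then follows from $\mathcal AW\le\Lambda+C-W$. For (13), measure $\tau\in[0,1]$ from the start. By (11) and Young's inequality, $\mathcal A(\tau^{1+N/k}W)\le\Lambda+C$.

Together with Step 1, these bounds show that the modified sampler satisfies

$$\mathbb Ee^{0.45|Z_s|^2}\le C,\qquad\mathbb E\,r^N\le C(1+s)^C\qquad(s_1\le s\le s_3).\tag{14}$$

We next bound the probability of leaving $\mathcal G$.

- At level $s_2$, Markov's inequality for $\lambda^{-0.9}$ gives $\mathbb P(r>t_2^{0.44})=\tilde O(K^{-0.792})$.
- Otherwise, an exit during $[s_3,s_2]$ requires $W\ge ct_2^{0.45N}$. By (11) and optional stopping, this has probability $\tilde O(t_2^{-0.01N})$.
- By (11) and (14), an exit during $[s_1,s_3]$ has probability $\tilde O(t_1^{-0.45N})$.

For large $N$, the total is $O(K^{-3/4})=o(\ell^{-2})$. It therefore suffices to study the modified sampler, which we continue to denote by $X$ and $Z$.

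#### Step 3: The reference process forgets its start

We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that a kernel $P$ satisfies $PU\le\theta U+C$ with $U\ge0$ and $\theta<1$, and has a minorization on $\{U\le C'\}$ for some $C'>2C/(1-\theta)$. Then $P$ strictly contracts a $(1+cU)$-weighted total variation distance. The weight and the contraction factor depend only on the constants in these hypotheses.

Let $\sigma\ge e$ and $\kappa=\sigma^{k/2}$. For $s\in[\sigma/e,\sigma]$, rescale space by $\sqrt\kappa$ and time by $\kappa$. In the new variable $y$, (2) has unit noise and drift $-\nu y$, where $c\le\nu\le Ce^{C|y|^2}$.

The unit-time kernels satisfy a common Lyapunov condition with $U=|y|^2$. Their drifts are uniformly bounded on each ball, so Girsanov's theorem gives a common minorization there. Composing $\lfloor\kappa\rfloor$ kernels and using $\kappa\ge\sigma$, we find that the laws at level $\sigma/e$ started from $z$ and $z'$ satisfy

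$$\mathrm{TV}\le C(1+|z|^2+|z'|^2)e^{-c\sigma}.\tag{15}$$

Start (2) from $0$ at level $\sigma$ and let $\sigma\to\infty$. By (12) and (15), its marginals converge in total variation. The limits form a consistent, rotation-invariant family, which defines $\bar Z$. By (12), (13) and Fatou's lemma, $\bar Z$ satisfies (14) for all $s>0$.

#### Step 4: Comparison with the reference process

**Claim.** *Fix $S,N\ge1$. Let $s_1\le s\le S$, and let $\varphi$ be continuous with $|\varphi(z)|\le e^{0.4|z|^2}r(z,s)^N$. Then*

$$\Delta=\ell\sqrt s\,\big(\mathbb E\varphi(Z_s)-\mathbb E\varphi(\bar Z_s)\big)$$

*satisfies $|\Delta|\le C$. For fixed $s$ and $\varphi$, it converges as $K\to\infty$.*

For $\sigma\ge s$, set

$$\psi(z,\sigma)=\mathbb E[\varphi(\bar Z_s)\mid\bar Z_\sigma=z]-\mathbb E\varphi(\bar Z_s).$$

Since $\frac89+\frac1{18}=\frac{17}{18}$, Hölder's inequality with (12) and (14) bounds the $L^{18/17}$ norm of $\varphi$ under either law by $Ce^{0.4|z|^2}(\rho r)^C$, evaluated at $(z,\sigma)$. For $\sigma\ge eS$, (15) bounds the distance between the two laws by $C\rho^2e^{-c\sigma}$. A second use of Hölder's inequality gives, for all $\sigma\ge s$,

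$$|\psi|\le Ce^{0.4|z|^2}(\rho r)^Ce^{-c\sigma}.$$

The function $\psi$ solves the backward equation of (2). On a parabolic cylinder of radius $\delta$ where the drift is $O(1/\delta)$, the interior gradient estimate bounds $|\nabla\psi|$ at the vertex by $C\delta^{-1}\sup|\psi|$ (Lieberman, 1996). Take

$$\delta=\tfrac12\min\big\{(h\rho)^{-1},\ \log^{1/2}(\sigma/s)\big\}.$$

On this cylinder, $h$, $r$, $\rho$ and $e^{|z|^2}$ vary by bounded factors. Hence

$$|\nabla\psi|\le Ce^{0.4|z|^2}(\rho r)^Ce^{-c\sigma}\big(1+\log^{-1/2}(\sigma/s)\big).$$

Itô's formula along (10) gives

$$\Delta=\ell\sqrt s\,\mathbb E\psi(Z_{s_3},s_3)-\sqrt s\int_s^{s_3}\mathbb E\big[h\langle\tilde\eta,\nabla\psi\rangle(Z_\sigma,\sigma)\big]\frac{d\sigma}{\sigma^{3/2}}.\tag{16}$$

Localization can be removed because $|\psi|^{18/17}\le C(1+V+W)$ for a suitable exponent in $W$. By (9) and (11), the right side has bounded expectation over stopping times.

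The first term of (16) is $\tilde O(\ell e^{-c\log^2K})=o(1)$. By (14), the expectation inside the integral is at most $Ce^{-c\sigma}(1+\log^{-1/2}(\sigma/s))$ in absolute value. So $|\Delta|\le C$.

In particular, $Z_\sigma\to\bar Z_\sigma$ in total variation for each fixed $\sigma$. For fixed $s$ and $\varphi$, the function $\psi$ does not depend on $K$, and $\tilde\eta$ converges pointwise by Proposition 2. The bounds (14) give uniform integrability. Dominated convergence in (16) completes the proof of the claim.

#### Step 5: Low noise is negligible

Let $f$ be continuous with $|f|\le1$, and let $f_t=((fp)*\phi_t)/p_t$ be its posterior mean. Put $\delta=b-\nabla\log p_t$. The generator $\mathcal L=-\partial_t+\frac12\Delta+b\cdot\nabla$ satisfies

$$\mathcal Lf_t=\langle\delta,\nabla f_t\rangle.\tag{17}$$

We show that

$$|\mathbb Ef(X_0)-\mathbb Ef_{t_1}(X_{t_1})|\le CK^{-3/4}.\tag{18}$$

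Consider the region where $t\le t_1$ and $p_t(x)\ge K^{-0.95}$. There $|x|\le K$, because $p_t(x)\le Ce^{-c|x|^2/(1+t)}$. Splitting $\mathbb E\nabla p(Y_1)$ at $|Y_1|=\log K$ gives $|\nabla\log p_t|=\tilde O(1)$. The posterior has density at most $CK$ relative to $\mathcal N(x,tI)$. Since $t\nabla f_t$ is the posterior covariance of $f(Y)$ and $Y-x$, this gives $|\nabla f_t|=\tilde O(t^{-1/2})$.

To bound $\delta$, put

$$\varpi_i=\frac{p(Y_i)}{p_t(x)},\qquad\Sigma=\sum_{i\ge2}\varpi_i,\qquad\zeta=\nabla\log p(Y_1)-\nabla\log p_t(x).$$

Then $\delta=K\mathbb E[\varpi_1\zeta/(\varpi_1+\Sigma)]$ and $\mathbb E\varpi_1\zeta=0$. The lower-tail inequality for nonnegative variables gives

$$\mathbb P\big(\Sigma<\tfrac{K-1}2\big)\le e^{-(K-1)/(8\mathbb E\varpi_1^2)}\le e^{-cK^{0.05}}.$$

This event contributes at most $K^Ce^{-cK^{0.05}}$ to $\delta$. On its complement, subtract the mean-zero term $\varpi_1\zeta/\Sigma$. What remains is at most $CK^{-1}\mathbb E[\varpi_1^2|\zeta|]$. Since $p$ and $\nabla p$ are bounded, throughout the region

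$$|\delta|=\tilde O\big((Kp_t)^{-1}\big).$$

Direct calculation gives, for $\theta=0.85$,

$$\mathcal Lp_t^{-\theta}=p_t^{-\theta}\Big(-\tfrac{\theta(1-\theta)}2|\nabla\log p_t|^2-\theta\langle\delta,\nabla\log p_t\rangle\Big)\le3|\delta|^2p_t^{-\theta}.$$

At $t=t_1$, we have $p_t(x)\ge ct^{-d/2}e^{-(|z|+1)^2/2}$. By (14), $\mathbb Ep_{t_1}(X_{t_1})^{-\theta}\le CK^{1/40}$. In the region, $t_1|\delta|^2=o(1)$. The same moment bound therefore holds at all later times for the process stopped on leaving the region.

The probability of starting outside the region or leaving it is thus $O(K^{1/40-0.95\theta})$. Before exit, use $(Kp_t)^{-1}\le(Kp_t)^{-\theta}$. The expected integral of $|\mathcal Lf_t|$ is then $\tilde O(K^{1/40-\theta}\sqrt{t_1})$. Both terms are $O(K^{-3/4})$, which proves (18).

#### Step 6: Identification of the trap

Let $\mu=\mathbb E_pY$, $G=\mathrm{Cov}_p(f,Y)$ and $H=\mathrm{Cov}_p(f,(Y-\mu)(Y-\mu)^\top)$. The derivatives of $\pi_{v,\theta}(f)$ in $(v,\theta)$ are joint cumulants, which (4) bounds polynomially in $|v|$. Taylor expansion at $(0,0)$ gives, uniformly in $f$ and $t\ge1$,

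$$f_t(x)=p(f)+\frac{\langle G,x-\mu\rangle}t+\frac{z^\top Hz-\operatorname{tr}H}{2t}+O(\rho^Ct^{-3/2}),$$

$$t\nabla f_t(x)=G+\frac{Hz}{\sqrt t}+O(\rho^Ct^{-1}).$$

By Proposition 2, $h-1\le C\lambda^{-3/4}r^k$. Since $d\ge3$, for $s\le1$ this gives

$$(h-1)\rho^Cr\le Cs^{9/8}e^{0.4|z|^2}r^{k+1}.\tag{19}$$

Integrate (17) over $[t_1,\ell^2]$, where the modified process has $\delta=-(h-1)(x+\eta)/t$. Insert the two expansions and use (18). We obtain

$$\ell^2\big(\mathbb Ef(X_0)-p(f)\big)=\langle G,v_K\rangle-\operatorname{tr}(HB_K)+o(1),$$

where

$$v_K=\ell\,\mathbb EZ_1-\mu-\int_{s_1}^1\mathbb E\big[(h-1)(\ell\sqrt s\,Z_s+\eta)\big]\frac{ds}{s^2},$$

$$B_K=\tfrac12\big(I-\mathbb EZ_1Z_1^\top\big)+\int_{s_1}^1\mathbb E\big[(h-1)Z_sZ_s^\top\big]\frac{ds}{s^2}.$$

The Taylor remainders contribute $O(t_1^{-1/2})$, by (14), (19) and the integrability of $s^{-7/8}$ at zero.

Rotation invariance gives $\mathbb E\bar Z_1=0$ and $\mathbb E[(h-1)\bar Z_s]=0$. By Step 4 and (19), both $\ell\,\mathbb EZ_1$ and $\ell\sqrt s\,\mathbb E[(h-1)Z_s]$ converge, and the latter is $O(s^{9/8})$. The term $\mathbb E[(h-1)\eta]$ also converges and is $O(s^{9/8})$, by Proposition 2, Step 4 and (14). Dominated convergence gives $v_K\to v$ for some vector $v$.

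In the same way, $B_K$ converges to a multiple of the identity. With $Q(s)=\mathbb E|\bar Z_s|^2$, Itô's formula gives

$$\frac{\mathrm d}{\mathrm ds}\,\frac{d-Q(s)}s=-\frac2{s^2}\,\mathbb E\big[(h-1)|\bar Z_s|^2\big].$$

Since $Q$ is bounded,

$$\tfrac12\big(d-Q(1)\big)=\int_1^\infty\mathbb E\big[(h-1)|\bar Z_s|^2\big]\frac{ds}{s^2}.$$

Thus the integral (3) is finite and $B_K\to aI$. Moreover $a>0$, because $h>1$.

Set $x_\star=\mu+v/(2a)$. We have proved, uniformly over continuous $f$ with $|f|\le1$,

$$q_{K,T}(f)=p(f)-a\ell^{-2}\,\mathrm{Cov}_p\big(f,|Y-x_\star|^2\big)+o(\ell^{-2}).$$

The density $p^{(K)}$ has the same expansion, with remainder $O(\ell^{-4})$. Taking the supremum over $f$ proves both assertions. ∎

### A.4 Proof of Proposition 4

Write $b_K$ for the field with $K$ samples. For a unit vector $v$,

$$\langle v,\mathcal S_K-b_1\rangle\le\max_i\langle v,-\nabla\mathcal E(Y_i)-b_1\rangle.$$

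Each term on the right is a centered, $\alpha_1\sqrt t$-Lipschitz function of $\xi_i$. Gaussian concentration gives $|b_K-b_1|\le\alpha_1\sqrt{2t\log K}$.

Also $\nabla b_1\preceq-\alpha_0I$. Drive both samplers with the same initial point and noise. By Grönwall's inequality, their outputs differ by at most

$$\int_0^\infty e^{-\alpha_0t}\alpha_1\sqrt{2t\log K}\,dt=\alpha_1\alpha_0^{-3/2}\sqrt{\tfrac\pi2\log K}.$$

For a Gaussian target, $b_1=-\Sigma^{-1}(x-\mu)$. The sampler is then an Ornstein–Uhlenbeck process with stationary law $\mathcal N(\mu,\Sigma/2)$. It contracts its initial distance $O(\sqrt T)$ from that law exponentially in $T$. ∎

### A.5 Proof of Theorem 5

Constants here may depend on $K,d,\theta,\varsigma$. Rescale space by $R$ and write $s=t/R^2$. The sampler then has unit noise and drift $R^2v_R$, where $v_R(x,s)=b(Rx,R^2s)/R$. With $Y_i=x+\sqrt s\,\xi_i$, put

$$U(y)=\tfrac12\min\{|y-n|^2,\ \varsigma^{-2}|y+n|^2\},\qquad v=-\nabla_x\,\mathbb E\min_iU(Y_i).$$

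We have $|R^{-2}\log\sum_ip(RY_i)+\min_iU(Y_i)|\le CR^{-2}$. Differentiating the Gaussian densities gives $|v_R-v|\le C/(R^2\sqrt s)$. This tends to zero uniformly for $s\ge R^{-3}$.

**The drift is confining.** Let $Y_*$ be the sample nearest to $n$. Put $x'=x-n$ and $Q=\langle Y_*-n,x'\rangle$. The density of $Y_*-n$ is an even function times $e^{\langle y,x'\rangle/s}$, so $\mathbb EQ=\mathbb E[Q\tanh(Q/s)]$.

Each $\langle Y_i-n,x'\rangle$ has law $\mathcal N(|x'|^2,s|x'|^2)$. By a union bound, $|Q|\ge c|x'|(|x'|+\sqrt s)$ with probability at least $\frac12$. Hence $\mathbb EQ\ge c|x'|^2$.

The function $U$ equals $\frac12|y-n|^2$ outside the ball $B=\{|y+n|\le\varsigma|y-n|\}$, which lies in $\{y_1<0\}$. If no sample lies in $B$, the gradient of $\min_iU(Y_i)$ is $Y_*-n$. If some sample does, both vectors are bounded by a constant. Therefore

$$\langle v,x-n\rangle\le-c|x-n|^2+C\min(1,s^{-d/2})\,|x-n|.\tag{20}$$

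**The midplane is a barrier.** The function $\Pi(u)=-\mathbb E\min\{u,U(Y_2),\dots,U(Y_K)\}$ is strictly decreasing. For $x_1=0$,

$$\langle v,n\rangle=\frac Ks\int y_1\,\Pi(U(y))\,\phi_s(y-x)\,dy.$$

For almost every $y$ with $y_1>0$, the value $U(y)$ is strictly smaller than the value at the mirror image of $y$. So $\langle v,n\rangle>0$. As $s\to0$, we have $v\to n-x$ locally uniformly outside $B$.

By compactness, for any $S$ and $C_1$ there is $\delta\in(0,\frac12)$ such that

$$\langle v,n\rangle\ge\delta\qquad\text{if }0\le x_1\le\delta,\quad|x-n|\le C_1,\quad0<s\le S.\tag{21}$$

**Conclusion.** By (20), we can choose $S$ so that, for large $R$, the radial drift about $n$ is at most $-cR^2|x-n|$ whenever $s\ge S$ and $|x-n|\ge\frac14$. The function $V=(|x-n|-\frac14)_+^2$ then satisfies $\mathcal LV\le d-cR^2V$. For $T\ge2SR^2$, its expectation at level $S$ is at most

$$CR^{-2}+C(1+T/R^2)e^{-cT}.$$

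So the process is within $\frac12$ of $n$ at level $S$ with probability tending to one, uniformly in $T$.

Next, (20) provides $C_1>2$ such that the radial drift is at most $-cR^2$ on the shell $C_1-1\le|x-n|\le C_1$. Take $\delta$ from (21). Before level $R^{-3}$, crossing this shell outward, or moving from $x_1=\delta$ to $x_1=\delta/2$, requires a Brownian increment of at least $c+cR^2u$ over some interval of length $u\le S$. By uniform continuity of Brownian paths, the probability of this tends to zero.

On the remaining interval $s\le R^{-3}$, we have $|v_R|\le C(1+|x|)$, so the displacement tends to zero in probability. The output therefore has $x_1>0$ with probability tending to one. ∎
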